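\documentclass[10pt]{article}
\usepackage[textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,mathpazo}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}

\newcommand\R{\mathbb{R}}
\newcommand\G{\mathcal{G}}
\newcommand\Hh{\mathcal{H}}
\newcommand\I{\mathcal{I}}
\newcommand\N{\mathcal{N}}
\newcommand\tdo{\mathrm{do}}

\title{\textbf{Consistency of Cyclic Causal Discovery Amid Measurement Noise:
A Short Proof and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based causal discovery rests on the guarantee that the best-scoring graph is equivalent to the true one. Sethuraman and Fekri (2026) state such a theorem for cyclic models observed through Gaussian measurement noise. We give a short proof, together with a correction that the statement needs. The proof uses two observations: the latent log-density is a sum of squared residuals up to a bounded error, and a bounded polynomial is constant. This identifies the graph itself and avoids any characterization of Markov equivalence. It applies to bounded mechanisms, such as tanh networks, under every admissible intervention family, and to all contractive mechanisms under full-rank designs, such as single-node interventions. For arbitrary contractive mechanisms and admissible families, we prove the theorem with edges counted after acyclification. Some amendment is unavoidable: with the plain edge count, the unrestricted statement fails on four nodes for every penalty weight.
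\end{abstract}

\section{Introduction}

Causal graphs describe how a system responds to interventions. A common way to learn one is to maximize a likelihood minus a sparsity penalty. The basic theoretical question is whether, given unlimited data, the maximizer is correct.

\citet{reclaim} study this question for systems that have feedback and are seen only through noisy measurements. The main theorem for their method, RECLAIM (Theorem~5 there), concerns intervention families $\I$ that target every node. It asserts that, under faithfulness and regularity assumptions and for a suitable penalty weight, the maximizer is $\I$-Markov equivalent to the true graph. Their argument starts from a graphical characterization of the equivalence class and aims to show that each graph outside it scores lower.

We compare densities instead. For a small penalty weight, the maximizers are the sparsest graphs that reproduce the latent distributions. Sending one coordinate to infinity in the log-density then reveals the mechanism of that node.

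We do not prove the theorem word for word, because it is false if the penalty is the number of edges and neither the mechanisms nor the interventions are restricted further. We prove it after any one of three amendments. We work from the main text of \citet{reclaim} and have not seen its appendix, so the assumptions below are our formalization of those described there. We treat both usual definitions of $\I$-Markov equivalence.

\subsection{Related Works}

\paragraph{Consistency of penalized likelihood.}
Writing the score as a Kullback--Leibler divergence and taking the penalty weight small is the method of \citet{dcdi} for directed acyclic graphs (DAGs). \citet{dccd} and \citet{reclaim} state cyclic versions of their theorem. \citet{ru} showed that faithfulness makes the sparsest Markovian DAG correct, and Proposition~\ref{prop:count} is their argument applied to acyclifications. \citet{pr} showed that this principle can fail for cyclic graphs under $d$-separation. The cyclic graph in our counterexample is the one with which they illustrate the virtual edges of \citet{richardson}.

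\paragraph{Identifiability of cyclic models.}
\citet{hyttinen} identify linear cyclic models from interventions, and \citet{mooij11} prove generic identifiability of bivariate cyclic models with additive Gaussian noise. \citet{dccd} report exact recovery of nonlinear cyclic graphs from single-node interventions as an empirical finding. Comparing log-densities across environments is a known tool in causal representation learning \citep{varici,buchholz}, and the determinant bound we use appears in \citet{behrmann}. We are not aware of an earlier use of the argument in Proposition~\ref{prop:tail}. Recovering the measurement variances by projection is the idea of \citet{reclaim}, and we rederive it.

\subsection{Contributions}

\begin{itemize}
\item We give an elementary proof of consistency for the RECLAIM score when the mechanisms are bounded or the design has full rank. It recovers the graph, which is more than its equivalence class.
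\item We prove consistency with neither restriction when the penalty counts the edges of the acyclification.
\item We show that the theorem fails if no amendment is made.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:proof} contains the proof, Section~\ref{sec:counter} the counterexamples, and Section~\ref{sec:disc} the limitations. Appendix~\ref{app:context} covers the definition of equivalence through context nodes.

\section{Problem Setup}\label{sec:setup}

\subsection{Structural Causal Model}

Let $\G$ be a directed graph on $[d]$ with no self-loops, with adjacency matrix $M$ and $|\G|$ edges. A parameter $\theta$ specifies a map $F_\theta:\R^d\to\R^d$, typically a neural network, and noise scales $s_1,\dots,s_d>0$. The latent vector $X$ solves
\[
X_j=f_j(X)+Z_j,\qquad f_j(x)=\big[F_\theta(M_{\ast,j}\odot x)\big]_j,
\]
with independent $Z_j\sim\N(0,s_j^2)$. Thus $f_j$ depends only on the parents of $j$, and never on $x_j$. Gaussian exogenous noise is also the setting of \citet{reclaim}, who leave other noise laws to future work.

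\begin{assume}[Contractivity]\label{as:contract}
There is $L<1$ such that $f=(f_1,\dots,f_d)$ is $L$-Lipschitz in the Euclidean norm for all $\G$ and $\theta$.
\end{assume}

\paragraph{Interventions.}
Let $\I=\{I_k\}_{k=1}^K$ be a family of subsets of $[d]$. In regime $k$, the equation of each $i\in I_k$ is replaced by an independent draw from a known density $q$ of variance $\sigma_\I^2$. The graph $\tdo(I_k)(\G)$ is $\G$ without the edges into $I_k$. Let $u_k\in\{0,1\}^d$ be the indicator of $[d]\setminus I_k$, and let $U_k=\mathrm{diag}(u_k)$. The map $x\mapsto x-U_kf(x)$ is a bi-Lipschitz bijection, so the density of $X$ is almost everywhere
\begin{equation}\label{eq:density}
\prod_{i\in I_k}q(x_i)\;\prod_{j\notin I_k}\frac{e^{-(x_j-f_j(x))^2/2s_j^2}}{\sqrt{2\pi}\,s_j}\;\big|\det\big(\mathrm{Id}-U_kJ_f(x)\big)\big|.
\end{equation}

\paragraph{Markov equivalence.}
Below, \emph{component} means strongly connected component. A set $S$ blocks a path if the path has a collider that is neither in $S$ nor an ancestor of $S$, or a non-collider in $S$ that points along the path to a node in another component. Two sets are \emph{$\sigma$-separated} by $S$ if it blocks all paths between them. Deleting edges preserves $\sigma$-separations, since it can only remove paths, shrink ancestor sets and split components. We write $\G\equiv_\I\G'$ if $\tdo(I_k)(\G)$ and $\tdo(I_k)(\G')$ have the same $\sigma$-separations for every $k$.

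We use the \emph{Markov property} \citep{forre,bongers}: if structural equations with independent noises are uniquely solvable on each component, then $\sigma$-separation implies conditional independence. Contractivity gives unique solvability on every set of nodes.

\subsection{Measurement System}

We observe $Y=AX+\varepsilon$. Here $A\in\R^{p\times d}$ is known and has rank $d$, and $\varepsilon\sim\N(0,\mathrm{diag}\,\phi)$ is independent of $X$, with unknown $\phi\in(0,\infty)^p$. Additive measurement noise is the case $A=\mathrm{Id}$.

\begin{condition}[Admissibility]\label{cond:channel}
(i) Every node lies in some $I_k$. (ii) The vectors $t\odot t$, taken over all $t\in\R^p$ for which $A^\top t$ is a multiple of a coordinate vector, span $\R^p$.
\end{condition}

Part (i) is the hypothesis on $\I$ in \citet{reclaim}. Part (ii) is the rank requirement of their Section~3.3. It is automatic for $A=\mathrm{Id}$, and Section~\ref{sec:rank} shows that it cannot be omitted in general.

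\medskip\noindent\textbf{Goal.} We want to recover the true graph $\G^\ast$, at least up to $\equiv_\I$, from the densities $p^{(k)}$ of $Y$ in the $K$ regimes.

\section{Consistency of the RECLAIM Score}\label{sec:proof}

We first reduce score maximization to a question about latent distributions, and then answer that question. For the original penalty, only Propositions~\ref{prop:fit} and~\ref{prop:tail} are needed.

\subsection{Score Function}

Let $p^{(k)}_{\G,\theta,\phi}$ be the model density of $Y$ in regime $k$. Given a penalty $\rho\ge0$ on graphs, set
\[
\mathcal S(\G)=\sup_{\theta,\phi}\sum_{k=1}^K\mathbb E_{Y\sim p^{(k)}}\log p^{(k)}_{\G,\theta,\phi}(Y)-\lambda\rho(\G).
\]
The RECLAIM score has $\rho(\G)=|\G|$.

\begin{assume}\label{as:main}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \emph{Capacity.} The data are generated by some $(\G^\ast,\theta^\ast,\phi^\ast)$ in the model class.
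\item \emph{Faithfulness.} Every conditional independence of $X$ in regime $k$ is a $\sigma$-separation in $\tdo(I_k)(\G^\ast)$.
\item \emph{Positivity.} The density $q$ is strictly positive.
\item \emph{Finite entropy.} Each $p^{(k)}$ has finite differential entropy.
\item \emph{Compactness.} The parameters $\theta$ and $\phi$ range over compact Euclidean sets, and $F_\theta(x)$ and the $s_j$ are continuous in $\theta$.
\end{enumerate}
\end{assume}

\subsection{Removing the Measurement System}

Say that $\G$ \emph{fits} if, for some $\theta$, the model $(\G,\theta)$ gives the true law of $X$ in every regime. In particular, $\G^\ast$ fits.

\begin{prop}\label{prop:fit}
For all sufficiently small $\lambda>0$, the maximizers of $\mathcal S$ are exactly the fitting graphs of least penalty.
\end{prop}

\begin{proof}
By finite entropy, $\mathcal S(\G)=c-\delta(\G)-\lambda\rho(\G)$, where $c$ is a finite constant and
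\[
\delta(\G)=\inf_{\theta,\phi}\sum_k \mathrm{KL}\big(p^{(k)}\,\|\,p^{(k)}_{\G,\theta,\phi}\big)\ge0 .
\]
If $\G$ fits, then $\delta(\G)=0$. There are finitely many graphs, so for small $\lambda$ the number $\lambda\rho(\G^\ast)$ is below every positive value of $\delta$. Every graph with $\delta>0$ then scores less than $\G^\ast$. It remains to show that $\delta(\G)=0$ implies that $\G$ fits.

Take a minimizing sequence $(\theta_n,\phi_n)$, which by compactness may be assumed to converge to some $(\theta,\phi)$. Drive all these models by the same standard normal variables and intervention draws. Subtracting the structural equations gives
\[
(1-L)\|X^n-X\|\le\|f^n(X)-f(X)\|+\|Z^n-Z\|\to0,
\]
so $Y^n\to Y$ almost surely. By Pinsker's inequality, the law of $Y^n$ also tends to $p^{(k)}$. Hence $(\G,\theta,\phi)$ gives the true law of $Y$ in every regime.

If $A^\top t=\alpha e_i$, then in a regime that targets $i$,
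\[
\mathrm{Var}(t^\top Y)=\alpha^2\sigma_\I^2+\langle t\odot t,\phi\rangle .
\]
The same holds with $\phi^\ast$, so Condition~\ref{cond:channel} gives $\phi=\phi^\ast$. Finally, the characteristic function of $Y$ at $t$ is that of $X$ at $A^\top t$, times $e^{-\langle t\odot t,\phi\rangle/2}\neq0$. Since $A^\top$ is onto, the laws of $X$ agree.
\end{proof}

\subsection{Identifying the Causal Mechanism}

Call a node \emph{free} if it lies outside at least one $I_k$. Every node is free when $\emptyset\in\I$.

\begin{prop}\label{prop:tail}
Let two models $(f,s)$ and $(\tilde f,\tilde s)$ give the same law of $X$ in every regime. Suppose that (a) $f$ and $\tilde f$ are bounded, or (b) $u_1,\dots,u_K$ span $\R^d$. Then $f_j=\tilde f_j$ for every free node $j$.
\end{prop}

\begin{proof}
Put
\[
\Delta_l(x)=\frac{(x_l-f_l(x))^2}{s_l^2}-\frac{(x_l-\tilde f_l(x))^2}{\tilde s_l^{\,2}} .
\]
The singular values of $\mathrm{Id}-U_kJ_f$ lie in $[1-L,1+L]$, so the last factor in \eqref{eq:density} has bounded logarithm. Equate the two densities, cancel the factors $q$, and take logarithms. This shows that
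\begin{equation}\label{eq:bounded}
\sum_{l\notin I_k}\Delta_l\quad\text{is bounded on }\R^d\text{ for each }k,
\end{equation}
first off a null set, and then everywhere by continuity.

Fix any line parallel to the $j$-th axis. The function $\Delta_j$ is bounded on it. In case (a), use \eqref{eq:bounded} with $j\notin I_k$: each $\Delta_l$ with $l\ne j$ is bounded on the line, because $x_l$ is constant there. In case (b), $\Delta_j$ is a linear combination of the sums in \eqref{eq:bounded}.

There are no self-loops, so $f_j$ and $\tilde f_j$ are constant on the line. On it, therefore,
\[
\Delta_j=\Big(\frac1{s_j^2}-\frac1{\tilde s_j^{\,2}}\Big)x_j^2-2\Big(\frac{f_j}{s_j^2}-\frac{\tilde f_j}{\tilde s_j^{\,2}}\Big)x_j+\text{const}.
\]
A bounded polynomial is constant. Hence $s_j=\tilde s_j$, and then $f_j=\tilde f_j$ on the line.
\end{proof}

\subsection{Counting Edges After Acyclification}

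When neither (a) nor (b) holds, we change how edges are counted. An \emph{acyclification} of a directed graph $\Hh$ is a DAG built as follows. Order each component in any way, and join each of its nodes to all later ones. For $i$ and $j$ in different components, draw $i\to j$ if $\Hh$ has an edge from $i$ into the component of $j$. Let $m(\Hh)$ be the number of edges obtained. It does not depend on the orders, and it equals $|\Hh|$ for a DAG. Define
\[
\|\G\|=\sum_{k} m\big(\tdo(I_k)(\G)\big).
\]

We need two classical facts. First, the $\sigma$-separations of $\Hh$ are the $d$-separations of any acyclification \citep{spirtes,forre,mc}. Second, two nodes of a DAG can be $d$-separated exactly when they are non-adjacent, and DAGs with the same skeleton and unshielded colliders have the same $d$-separations \citep{verma}.

\begin{prop}\label{prop:count}
Let $\Hh$ and $\Hh^\ast$ be directed graphs on the same nodes. Suppose that every pair of nodes that can be $\sigma$-separated in $\Hh$ has a common separating set in $\Hh$ and $\Hh^\ast$. Then $m(\Hh)\ge m(\Hh^\ast)$, and equality implies that the two graphs have the same $\sigma$-separations.
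\end{prop}

\begin{proof}
Pass to acyclifications. A pair that is non-adjacent in the first is non-adjacent in the second. This gives the inequality, and under equality the skeletons agree. For an unshielded triple $u-w-v$, take a common separating set $S$ of $u$ and $v$. In either DAG, $w$ is a collider of the triple exactly when $w\notin S$. So the unshielded colliders agree too.
\end{proof}

\subsection{Consistency Under Exact Maximization}

Let $f^\ast$ be the true mechanism. Let $\G^\circ\subseteq\G^\ast$ consist of the edges $i\to j$ for which $j$ is free and $f_j^\ast$ depends on $x_i$. Thus $\G^\circ=\G^\ast$ if all nodes are free and $\G^\ast$ records only actual dependencies.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:contract} and~\ref{as:main} and Condition~\ref{cond:channel} hold, together with one of the following:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
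\item $\rho(\G)=|\G|$, and each $F_\theta$ is bounded;
\item $\rho(\G)=|\G|$, and $u_1,\dots,u_K$ span $\R^d$;
\item $\rho(\G)=\|\G\|$.
\end{enumerate}
Then, for all sufficiently small $\lambda>0$, every maximizer $\hat\G$ of $\mathcal S$ satisfies $\hat\G\equiv_\I\G^\ast$. In cases (a) and (b) we have $\hat\G=\G^\circ$, even without faithfulness.
\end{theorem}

Case (a) covers every network with a tanh or sigmoid layer that no connection skips. Case (b) covers observational data together with all single-node interventions, since each $e_j$ is then a difference of two vectors $u_k$. This is the design of the synthetic experiments in Section~4.1 of \citet{reclaim}.

\begin{proof}
By Proposition~\ref{prop:fit}, $\hat\G$ is a fitting graph of least penalty. The Markov property and faithfulness then show that, for each $k$,
\begin{equation}\label{eq:incl}
\text{every $\sigma$-separation of }\tdo(I_k)(\hat\G)\text{ holds in }\tdo(I_k)(\G^\ast).
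\end{equation}

In cases (a) and (b), Proposition~\ref{prop:tail} shows that every fitting graph contains $\G^\circ$. The graph $\G^\circ$ fits with parameter $\theta^\ast$: masking unused inputs changes nothing, and the mechanisms of non-free nodes are never used. Hence $\hat\G=\G^\circ$. As this is a subgraph of $\G^\ast$, the converse of \eqref{eq:incl} holds as well.

In case (c), \eqref{eq:incl} and Proposition~\ref{prop:count} show that each term of $\|\hat\G\|$ is at least the corresponding term of $\|\G^\ast\|$. Since $\|\hat\G\|\le\|\G^\ast\|$, equality holds for every $k$, and Proposition~\ref{prop:count} gives $\hat\G\equiv_\I\G^\ast$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

\subsection{The Unrestricted Edge Count}

A cyclic model can produce a conditional independence that its graph does not display as a $\sigma$-separation. It can do so with fewer edges than any graph that does display it.

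\begin{prop}\label{prop:counter}
There is an instance with $d=4$ and $A=\mathrm{Id}$ that satisfies Assumptions~\ref{as:contract} and~\ref{as:main} and Condition~\ref{cond:channel}, and in which, for $\rho(\G)=|\G|$ and every $\lambda>0$, no maximizer of $\mathcal S$ is $\I$-Markov equivalent to $\G^\ast$.
\end{prop}

\begin{proof}
Take $\I=\{\emptyset,[4]\}$, $q=\N(0,2)$ and $\phi^\ast=(1,1,1,1)$. Let the class consist of linear mechanisms with coefficients in $[-\frac18,\frac18]$, with all $s_j^2$ and $\phi_j$ in $[\frac12,2]$. Only capacity and faithfulness need checking.

\emph{Two graphs fit.} For small $a>0$ and standard normal noises, consider
\[
X_1=Z_1,\quad X_2=a(X_1+X_4)+Z_2,\quad X_3=aX_2+Z_3,\quad X_4=aX_3+Z_4 .
\]
Its graph $\G'$ has four edges. Its law $P$ is centered Gaussian with precision matrix
\[
\Omega=\begin{pmatrix} b&-a&0&a^2\\ -a&b&-a&-a\\ 0&-a&b&-a\\ a^2&-a&-a&b\end{pmatrix},\qquad b=1+a^2 .
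\]
Regress each variable on its predecessors in the order $1,2,4,3$. Since $\Omega_{13}=0$, this writes $P$ as a linear model with independent Gaussian noises on the DAG
\[
\G^\ast:\qquad 1\to2,\quad 1\to4,\quad 2\to4,\quad 2\to3,\quad 4\to3 .
\]
We take this second model as the truth. As $a\to0$, its coefficients tend to $0$ and its noise variances to $1$, so both models lie in the class for small $a$. They also agree when all nodes are intervened on. Hence $\G'$ fits.

\emph{The truth is faithful.} In regime $[4]$ the graph is empty and there is nothing to check. The only separation in $\G^\ast$ is that of $1$ and $3$ by $\{2,4\}$. Independence of sets implies independence of their members, so it suffices to check that $P$ has no other independence $X_i\perp X_j\mid X_S$.
\begin{itemize}[itemsep=0pt]
\item If $|S|=2$, independence means $\Omega_{ij}=0$, that is, $\{i,j\}=\{1,3\}$.
\item If $|S|=1$ and $l$ is the remaining node, it means $b\,\Omega_{ij}-\Omega_{il}\Omega_{lj}=0$. This quantity is $-a^2$ or $a^3$ for the pair $\{1,3\}$, is $a^4$ or $ba^2$ for $\{1,4\}$, and is $-a+O(a^2)$ for the other pairs.
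\item If $S=\emptyset$, it means zero covariance. But each $X_i$ is a nonnegative combination of the $Z_l$ with positive weight on $Z_1$, so all covariances are positive.
\end{itemize}

\emph{Equivalent graphs have at least five edges.} Let $\Hh$ have the same $\sigma$-separations as $\G^\ast$. Nodes $1$ and $3$ are separable, so they lie in different components. The one separation is symmetric in them, so we may assume that $3$ is not an ancestor of $1$. Acyclify $\Hh$ with $3$ first in its component. In this DAG the parents of $3$ separate it from the non-descendant $1$, so they are $2$ and $4$. Both therefore lie outside the component of $3$, which must be $\{3\}$. Thus $\Hh$ contains $2\to3$ and $4\to3$, and $3$ has no children.

The nodes $1,2,4$ are then pairwise adjacent in the acyclification of $\Hh-3$. This needs three more edges, because a graph on three nodes with at most two edges is either acyclic or a $2$-cycle with an isolated node.

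With $c$ as in Proposition~\ref{prop:fit}, every $\Hh\equiv_\I\G^\ast$ thus has $\mathcal S(\Hh)\le c-5\lambda<c-4\lambda=\mathcal S(\G')$.
\end{proof}

The final inequality holds in any larger class that contains these two linear models. ReLU and softplus networks can express linear maps, since both activations satisfy $g(x)-g(-x)=x$.

\subsection{The Rank Requirement}\label{sec:rank}

Let $\I=\{\{1\},\{2\}\}$ and $A^{-1}=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, which violates Condition~\ref{cond:channel}(ii). Let the truth be $X_1=aX_2+Z_1$, $X_2=aX_1+Z_2$ with $0<a<1$, and let all noises and intervention draws be standard normal. In each regime $A^{-1}Y$ is centered Gaussian, with variance $3$ at the targeted node, variance $3+a^2$ at the other, and covariance $a$. The empty graph gives the same laws with $s_1^2=s_2^2=1+a^2$ and $\phi=(1+\frac a2,1-\frac a2)$. In a class containing both models it maximizes the score under either penalty, although it is not equivalent to the truth.

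\section{Discussion and Conclusion}\label{sec:disc}

For bounded mechanisms or full-rank designs, consistency of the RECLAIM score follows from Gaussian deconvolution and the fact that a bounded polynomial is constant. When $\G^\circ=\G^\ast$, the proof uses neither $\sigma$-separation nor faithfulness. Without those restrictions the theorem holds for the acyclified edge count, and can fail for the plain one.

We do not determine exactly which rank-deficient designs make the plain edge count consistent for unbounded mechanisms. Like the original statement, our results concern exact maximization of the population score, and the admissible range of $\lambda$ depends on the data distribution. Proposition~\ref{prop:tail} relies on Gaussian tails and gives no finite-sample rate.

\begin{thebibliography}{99}\small
\bibitem[Behrmann et~al.(2019)]{behrmann} J.~Behrmann, W.~Grathwohl, R.~T.~Q. Chen, D.~Duvenaud, and J.-H. Jacobsen. Invertible residual networks. \emph{ICML}, 2019.
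\bibitem[Bongers et~al.(2021)]{bongers} S.~Bongers, P.~Forr\'e, J.~Peters, and J.~M. Mooij. Foundations of structural causal models with cycles and latent variables. \emph{Annals of Statistics}, 49(5), 2021.
\bibitem[Brouillard et~al.(2020)]{dcdi} P.~Brouillard, S.~Lachapelle, A.~Lacoste, S.~Lacoste-Julien, and A.~Drouin. Differentiable causal discovery from interventional data. \emph{NeurIPS}, 2020.
\bibitem[Buchholz et~al.(2023)]{buchholz} S.~Buchholz, G.~Rajendran, E.~Rosenfeld, B.~Aragam, B.~Sch\"olkopf, and P.~Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. \emph{NeurIPS}, 2023.
\bibitem[Forr\'e and Mooij(2017)]{forre} P.~Forr\'e and J.~M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.
\bibitem[Hyttinen et~al.(2012)]{hyttinen} A.~Hyttinen, F.~Eberhardt, and P.~O. Hoyer. Learning linear cyclic causal models with latent variables. \emph{JMLR}, 13, 2012.
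\bibitem[Mooij and Claassen(2020)]{mc} J.~M. Mooij and T.~Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. \emph{UAI}, 2020.
\bibitem[Mooij et~al.(2011)]{mooij11} J.~M. Mooij, D.~Janzing, T.~Heskes, and B.~Sch\"olkopf. On causal discovery with cyclic additive noise models. \emph{NIPS}, 2011.
\bibitem[Mooij et~al.(2020)]{jci} J.~M. Mooij, S.~Magliacane, and T.~Claassen. Joint causal inference from multiple contexts. \emph{JMLR}, 21, 2020.
\bibitem[Park and Raskutti(2016)]{pr} G.~Park and G.~Raskutti. Identifiability assumptions and algorithm for directed graphical models with feedback. arXiv:1602.04418, 2016.
\bibitem[Raskutti and Uhler(2018)]{ru} G.~Raskutti and C.~Uhler. Learning directed acyclic graph models based on sparsest permutations. \emph{Stat}, 7(1), 2018.
\bibitem[Richardson(1996)]{richardson} T.~Richardson. A discovery algorithm for directed cyclic graphs. \emph{UAI}, 1996.
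\bibitem[Sethuraman and Fekri(2025)]{dccd} M.~G. Sethuraman and F.~Fekri. Differentiable cyclic causal discovery under unmeasured confounders. \emph{NeurIPS}, 2025. arXiv:2508.08450.
\bibitem[Sethuraman and Fekri(2026)]{reclaim} M.~G. Sethuraman and F.~Fekri. RECLAIM: Cyclic causal discovery amid measurement noise. arXiv:2603.20585, 2026.
\bibitem[Spirtes(1995)]{spirtes} P.~Spirtes. Directed cyclic graphical representations of feedback models. \emph{UAI}, 1995.
\bibitem[Varici et~al.(2023)]{varici} B.~Varici, E.~Acarturk, K.~Shanmugam, A.~Kumar, and A.~Tajer. Score-based causal representation learning with interventions. arXiv:2301.08230, 2023.
\bibitem[Verma and Pearl(1990)]{verma} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. \emph{UAI}, 1990.
\end{thebibliography}

\appendix
\section{Equivalence Through Context Nodes}\label{app:context}

Interventions can also be encoded in a single graph \citep{jci,dcdi}. Let $\G^\I$ be $\G$ with a new root $C_k$, whose children are $I_k$, for each nonempty $I_k$. Pool the regimes with positive weights, and let $C_k$ indicate regime $k$. Equivalence now means that the augmented graphs have the same $\sigma$-separations. Faithfulness now refers to the pooled law of $(C,X)$ and to $(\G^\ast)^\I$. Put
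\[
\|\G\|=m(\G^\I)-\sum_k|I_k|,
\]
which equals $|\G|$ for every DAG. Both of our results hold with these definitions.

\begin{proof}[Proof of Theorem~\ref{thm:main} with context nodes]
Propositions~\ref{prop:fit} and~\ref{prop:tail} are unaffected. So $\hat\G$ fits, and $m(\hat\G^\I)\le m((\G^\ast)^\I)$. The inequality holds by minimality in case (c), and because $\hat\G=\G^\circ\subseteq\G^\ast$ in cases (a) and (b). It remains to check the hypothesis of Proposition~\ref{prop:count}.

Two context nodes are separated by $\emptyset$ in both graphs. For any other separable pair $u,v$, order an acyclification of $\hat\G^\I$ topologically, with context nodes first and, say, $u$ before $v$. The set $S$ of nodes before $v$, other than $u$, separates the pair, and $S\cup\{u\}$ contains all context nodes.

Suppose for a moment that the $C_k$ are independent fair coins, and that a node is intervened on when any of its context parents equals $1$. The Markov property then gives $u\perp v\mid S$. The pooled law is obtained from this law by reweighting with a function of $C$. Such a function depends only on the variables in $S\cup\{u\}$, so the conditional law of $v$ given them is unchanged. The independence therefore holds in the pooled law, and by faithfulness $S$ separates $u$ and $v$ in $(\G^\ast)^\I$.
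\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter} with context nodes]
There is one context node $C$. The separations of $\G^\I$ that condition on $C$ are those of $\G$, so equivalent graphs still have at least five edges. We check faithfulness, taking $a$ so small that all eigenvalues of $\Omega^{-1}$ are below $2$.

An independence given $C$ and $X_S$ must hold under $P$, so it is the one already found. No $X_i$ is independent of $C$ given $X_S$, because its conditional variance is $2$ in one regime and smaller in the other.

Finally, suppose that $X_i\perp X_j\mid X_S$ in the pooled law. Evaluate the pooled density of $(X_i,X_j,X_S)$, which is continuous, at $x_S=0$, and divide by the $\N(0,2\,\mathrm{Id})$ density. The result is proportional to $1+r(x_i,x_j)$, where $r>0$ and $r\to0$ at infinity. Independence gives
\[
(1+r(0,0))(1+r(t,t))=(1+r(t,0))(1+r(0,t)).
\]
Letting $t\to\infty$ yields $r(0,0)=0$, a contradiction.
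\end{proof}

\end{document}
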